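\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\pop}{\mathrm{pop}}

\title{A Short Proof of the Learning Rate for Interaction Kernels\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

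\begin{document}
\maketitle

\begin{abstract}
The law by which agents interact on a Riemannian manifold can be estimated from their trajectories by least squares. Maggioni, Miller, Qiu and Zhong showed that, under a coercivity condition, the estimator built from $M$ trajectories converges at the rate $(\log M/M)^{s/(2s+1)}$, whatever the dimension of the state space. We give a short, self-contained proof of this theorem, for the same estimator and under the same hypotheses. It compares the integrals of the exponential of one quadratic form over a ball and over its double, and needs no tool beyond Jensen's inequality. The proof also improves the dependence on the coercivity constant, and shows that a slightly larger hypothesis space removes the logarithm.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Interacting Agent Systems $|$ Nonparametric Inference $|$ Random Quadratic Forms}

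\section{Introduction}
Many models of collective motion, from opinion formation to swarming, are specified by one function of one variable, which gives the strength of the interaction between two agents in terms of their distance. One may therefore hope that learning such a model is a one-dimensional problem, even when the agents are numerous and move in a curved space.

Maggioni, Miller, Qiu and Zhong \cite{MMQZ} confirmed this for $N$ agents on a Riemannian manifold $\mM$ that obey
\begin{equation}\label{eq:model}
\dot\bx_i=\frac1N\sum_{i'=1}^N\phi\big(d_\mM(\bx_i,\bx_{i'})\big)\,\bw(\bx_i,\bx_{i'}),\qquad i=1,\dots,N,
\end{equation}
where $\bw(\bx_i,\bx_{i'})$ points from $\bx_i$ towards $\bx_{i'}$. Their main result \cite[Theorem 4.2]{MMQZ} concerns a least squares estimator $\hphi$ of the interaction kernel $\phi$, computed from $M$ independent trajectories. It states that
\[
\E\,\|\hphi-\phi\|_\rho\le\frac Cc\Big(\frac{\log M}{M}\Big)^{\frac{s}{2s+1}}.
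\]
Here $\|\cdot\|_\rho$ is a weighted $L^2$ norm, $c$ is a coercivity constant, and $s$ is the order of approximation of $\phi$ by the hypothesis spaces.

In this work we give a simpler proof of that theorem. The difficulty is to show that a kernel which fits the observed trajectories also fits new ones. This amounts to bounding the maximum of a random, indefinite quadratic form $q$ on a ball $K$ of a $k$-dimensional normed space. The parallelogram law gives
\[
\max_K q\ \le\ \log\int_{2K}e^{q}-\log\int_Ke^{q}.
\]
After taking expectations, Jensen's inequality replaces the two integrals by deterministic ones. We choose $q$ so that these differ only by the dilation $u\mapsto2u$. They then cancel, leaving $k\log2$ from the Jacobian. The rest of the proof is the triangle inequality.

We use no result of \cite{MMQZ} or of its predecessors. The concentration bound for general compact classes and the trajectory error bound \cite[Theorems 4.1 and 4.3]{MMQZ} are separate statements, which we do not reprove.

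\subsection{Connections and Related Work}
The argument of \cite{MMQZ} follows \cite{LZTM,LMT,MTZM}, to which its last steps are deferred, and goes back to Cucker and Smale \cite{CS}. It combines continuity estimates for the loss, a convexity inequality at the population minimizer, a Bernstein-type bound for a normalized defect function, a perturbation lemma, a union bound over a net, an estimate of covering numbers, and an integration of tails. Lemma \ref{lem:doubling} below replaces all of these. Wang, Seroussi and Lu \cite{WSL} avoid coverings and obtain the rate without a logarithm in a static Euclidean model with noise. They use a different estimator, bounds on the basis functions and matrix concentration, so their result does not contain the one considered here.

In bounded linear regression, risk bounds of order $k/M$ are known. The shortest proofs we know are the stability arguments of Koren and Levy \cite{KL} and of Gonen and Shalev-Shwartz \cite{GS}. The latter is written for scalar outputs and can be adapted to the present problem. It goes through leave-one-out minimizers, an exchangeability identity, strong convexity at the constrained minimizer, a Lipschitz bound and a data-dependent change of coordinates. The proof below needs none of these steps. Its key inequality is uniform over the ball, so the estimator enters through a single comparison of two losses.

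Our method belongs to the PAC-Bayesian tradition, although no relative entropy appears. Removing logarithms by weighting with the exponential of the population risk is Catoni's localization \cite{Cat}. Audibert and Catoni \cite{AC} apply it to randomized estimators on $L^\infty$-bounded convex sets, where the dimension enters through a comparison of such weights at two temperatures. Oliveira \cite{Oli} controls the lower tail of random quadratic forms by averaging around each point, under a fourth-moment equivalence that is not assumed here. Zhivotovskiy \cite{Zhi} uses compactly supported averages in a similar way. The symmetrization in \eqref{eq:ratio} is the classical one used to bound from below the Gaussian measure of a shifted symmetric set. Our contribution is to combine these ideas so that the two integrals cancel exactly; we have not seen Lemma \ref{lem:doubling} proved this way before.

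\section{Model Equations}
We keep the setting of \cite{MMQZ}. The manifold $(\mM,g)$ is smooth, connected and complete, with distance $d_\mM$, and $N\ge2$. The vector $\bw(\bx,\by)\in T_{\bx}\mM$ equals $\exp_{\bx}^{-1}(\by)$, of length $d_\mM(\bx,\by)$, unless $\by$ is in the cut locus of $\bx$, in which case it is zero.

Fix $R>0$ below the injectivity radius. A \emph{kernel} is a bounded Borel function on $[0,R]$, extended by zero beyond $R$. Since kernels are evaluated at points, $\|\cdot\|_\infty$ is the supremum norm. The true kernel $\phi$ is of class $C^1$ on $[0,R]$, with $\|\phi\|_\infty+\|\phi'\|_\infty\le S$; our estimates use only $\|\phi\|_\infty\le S$.

For $\bX=(\bx_i)_i\in\mM^N$, let $\bff_\psi(\bX)\in T_{\bX}\mM^N$ be the right-hand side of \eqref{eq:model} with a kernel $\psi$ in place of $\phi$. It is linear in $\psi$. Tangent vectors to $\mM^N$ carry the norm $\|(\bu_i)_i\|_g^2=\frac1N\sum_i\|\bu_i\|_{T_{\bx_i}\mM}^2$.

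\section{Learning Framework}
The data are the positions and velocities, at fixed times $t_1,\dots,t_L\in[0,T]$, of $M$ solutions $\bX^1,\dots,\bX^M$ of \eqref{eq:model} with i.i.d.\ initial conditions.

\subsection{Geometric Loss Functionals}
The trajectories define i.i.d.\ nonnegative quadratic forms $Q_m$ on kernels, and hence two seminorms:
\[
Q_m(\psi):=\frac1L\sum_{l=1}^L\|\bff_\psi(\bX^m_{t_l})\|_g^2,\qquad
\|\psi\|_\emp^2:=\frac1M\sum_{m=1}^MQ_m(\psi),\qquad
\|\psi\|_\pop^2:=(\E Q_1)(\psi).
\]
Because $\dot\bX^m=\bff_\phi(\bX^m)$, the loss of \cite{MMQZ} is
\begin{equation}\label{eq:loss}
\mE_{L,M,\mM}(\varphi):=\frac1{ML}\sum_{l,m}\|\dot\bX^m_{t_l}-\bff_\varphi(\bX^m_{t_l})\|_g^2=\|\varphi-\phi\|_\emp^2.
\end{equation}

\subsection{Performance Measures}
Let $\rho=\rho^L_{T,\mM}$ be the law of $d_\mM(\bx^1_i(t_l),\bx^1_{i'}(t_l))$ when the index $l$ and the pair $i<i'$ are drawn uniformly and independently of the trajectory. Errors are measured by
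\[
\|\psi\|_\rho^2:=\|\psi(\cdot)\cdot\|^2_{L^2(\rho)}=\int|\psi(r)r|^2\,d\rho(r).
\]

\section{Learning Theory}
This section states the hypothesis, the key inequality and the convergence theorem. Complete proofs are in the Appendix.

\subsection{Learnability: geometric coercivity condition}
\begin{definition}[\cite{MMQZ}]
The geometric coercivity condition holds on a set $\mL$ of kernels, with constant $c>0$, if $c\|\psi\|_\rho^2\le\|\psi\|_\pop^2$ for every $\psi\in\mL$.
\end{definition}
Coercivity takes us from $\|\cdot\|_\pop$ to $\|\cdot\|_\rho$. It remains to get from $\|\cdot\|_\emp$ to $\|\cdot\|_\pop$.

\subsection{Concentration}
\begin{lemma}[Doubling]\label{lem:doubling}
Let $K$ be a closed ball centered at the origin of a $k$-dimensional real normed space. Let $Y_1,\dots,Y_M$ be independent random quadratic forms with $0\le Y_m\le1$ on $2K$. Put $Y=\sum_mY_m$ and $\bar Y=\E Y$. Then
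\[
Z:=\max_K\big(\tfrac13\bar Y-Y\big)\qquad\text{satisfies}\qquad \E Z\le k\log2.
\]
\end{lemma}
The forms may have any rank. This is why the dependence among agents and among observation times within one trajectory plays no role.

\subsection{Convergence Rate}
\begin{theorem}\label{thm:main}
Let $\mL_n$, $n\ge1$, be linear spaces of kernels such that, for some $c_0,c_1,s>0$,
\[
\dim\mL_n\le c_0n\qquad\text{and}\qquad\inf_{\varphi\in\mL_n}\|\varphi-\phi\|_\infty\le c_1n^{-s}.
\]
Assume the geometric coercivity condition on $\bigcup_n\mL_n$ with constant $c$. Put $B=c_1+S$, and let $\hphi$ be any measurable choice of minimizer of \eqref{eq:loss} over $\mB_n=\{\varphi\in\mL_n:\|\varphi\|_\infty\le B\}$. Then, for all $n,M\ge1$,
\begin{equation}\label{eq:main}
\E\,\|\hphi-\phi\|_\rho^2\le\frac{R^2}{c}\Big(26\,c_1^2\,n^{-2s}+67\,c_0B^2\,\frac nM\Big).
\end{equation}
In particular, if $M\ge2$ and $n\asymp(M/\log M)^{1/(2s+1)}$, then
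\begin{equation}\label{eq:rate}
\E\,\|\hphi-\phi\|_\rho\le\frac{C(S,R,c_0,c_1)}{c}\Big(\frac{\log M}{M}\Big)^{\frac s{2s+1}}.
\end{equation}
\end{theorem}
Inequality \eqref{eq:rate} is \cite[Theorem 4.2]{MMQZ}. As there, the notation suppresses the constants implicit in $\asymp$; the proof gives $C$ explicitly. Inequality \eqref{eq:main} is stronger. It bounds the second moment, it allows $\sqrt c$ in place of $c$ in \eqref{eq:rate}, and for $n\asymp M^{1/(2s+1)}$ it gives the rate $M^{-s/(2s+1)}$.

The covering argument also yields exponential deviation bounds. A few more lines, not needed for Theorem \ref{thm:main}, recover this feature.
\begin{prop}\label{prop:dev}
In the setting of Theorem \ref{thm:main}, for all $n,M\ge1$ and $\tau\in(0,1)$, with probability at least $1-\tau$,
\[
\|\hphi-\phi\|_\rho^2\le\frac{R^2}{c}\Big(26\,c_1^2\,n^{-2s}+192\,B^2\,\frac{c_0n+\log(1/\tau)}{M}\Big).
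\]
\end{prop}

\section{Conclusion}
The learning rate of \cite{MMQZ} follows from one elementary inequality for sums of bounded, nonnegative random quadratic forms. The dynamics enter the proof only through the linearity of $\psi\mapsto\bff_\psi$ and the independence of the trajectories. The geometry enters only through the bound $\|\bw(\bx,\by)\|\le d_\mM(\bx,\by)$ and the value of the coercivity constant.

\appendix
\section{Preliminaries}
For $\bX\in\mM^N$ write $r_{ii'}=d_\mM(\bx_i,\bx_{i'})$. Since $\|\bw(\bx_i,\bx_{i'})\|\le r_{ii'}$, convexity of the square gives
\[
\|\bff_\psi(\bX)\|_g^2\le\frac1{N^2}\sum_{i,i'}|\psi(r_{ii'})r_{ii'}|^2\le\binom N2^{-1}\sum_{i<i'}|\psi(r_{ii'})r_{ii'}|^2\le R^2\|\psi\|_\infty^2.
\]
Averaging, we obtain for every kernel $\psi$
\begin{equation}\label{eq:bounds}
Q_m(\psi)\le R^2\|\psi\|_\infty^2,\qquad\|\psi\|_\pop\le\|\psi\|_\rho\le R\|\psi\|_\infty.
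\end{equation}
We may therefore assume $c\le1$. Indeed, if $c>1$, then $\|\cdot\|_\rho$ vanishes on $\bigcup_n\mL_n$, hence also at its uniform limit point $\phi$, and the error to be bounded is zero.

\section{Learning Theory: Proofs}
\subsection{Concentration}
\begin{proof}[Proof of Lemma \ref{lem:doubling}]
The case $K=\{0\}$ is trivial. Otherwise, integrate with respect to Lebesgue measure in any fixed basis. The quadratic form $q=\frac13\bar Y-Y$ satisfies $|q|\le M$ on $2K$, so Fubini's theorem applies throughout.

For $v\in K$ we have $v\pm K\subset2K$ and $q(v+u)+q(v-u)=2q(v)+2q(u)$. By convexity of the exponential,
\begin{equation}\label{eq:ratio}
\int_{2K}e^q\ \ge\ \int_K\frac{e^{q(v+u)}+e^{q(v-u)}}2\,du\ \ge\ e^{q(v)}\int_Ke^{q}.
\end{equation}
Since $e^{-x}\le1-x/2$ on $[0,1]$, independence gives $\E e^{-Y}\le\prod_m(1-\frac12\E Y_m)\le e^{-\bar Y/2}$ at each point of $2K$. Thus, on $2K$,
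\[
\E e^{q}\le e^{-\bar Y/6}\qquad\text{and}\qquad\E q=-\tfrac23\bar Y.
\]
Maximize \eqref{eq:ratio} over $v$, and apply Jensen's inequality to the concave function $\log$ and to the convex functional\footnote{Explicitly, let $\pi$ be the deterministic probability measure on $K$ with density proportional to $e^{\E q}$. Then $\log\int_Ke^q-\log\int_Ke^{\E q}=\log\int e^{q-\E q}\,d\pi\ge\int(q-\E q)\,d\pi$, and the last term has mean zero.} $q\mapsto\log\int_Ke^q$:
\[
\E Z\ \le\ \E\log\int_{2K}e^q-\E\log\int_Ke^q\ \le\ \log\int_{2K}e^{-\bar Y/6}-\log\int_Ke^{-2\bar Y/3}\ =\ k\log2.
\]
The last step is the substitution $u\mapsto2u$, as $\bar Y(2u)/6=2\bar Y(u)/3$.
\end{proof}

\subsection{Rate of Convergence}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\delta=c_1n^{-s}$. As $\mL_n$ is finite-dimensional, some $\phi_n\in\mL_n$ has $\|\phi_n-\phi\|_\infty\le\delta$. Then $\phi_n\in\mB_n$, so $\psi:=\hphi-\phi_n$ lies in $K:=2\mB_n$. By \eqref{eq:loss}, the minimality of $\hphi$ and \eqref{eq:bounds},
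\[
\|\psi\|_\emp\le\|\hphi-\phi\|_\emp+\|\phi_n-\phi\|_\emp\le2\|\phi_n-\phi\|_\emp\le2R\delta.
\]
By \eqref{eq:bounds}, the forms $Y_m=Q_m/(4RB)^2$ on $\mL_n$ satisfy the hypothesis of Lemma \ref{lem:doubling}. Coercivity and the definition of $Z$ give
\[
c\|\psi\|_\rho^2\le\|\psi\|_\pop^2\le3\|\psi\|_\emp^2+48R^2B^2\frac ZM\le12R^2\delta^2+48R^2B^2\frac ZM.
\]
Since $\|\hphi-\phi\|_\rho^2\le2\|\psi\|_\rho^2+2R^2\delta^2$ and $c\le1$, it follows that
\begin{equation}\label{eq:pathwise}
\|\hphi-\phi\|_\rho^2\le\frac{R^2}c\Big(26\,\delta^2+96\,B^2\frac ZM\Big).
\end{equation}
Now $\E Z\le c_0n\log2$ and $96\log2<67$, which proves \eqref{eq:main}.

Finally, suppose that $0<a_1\le n\,(\log M/M)^{1/(2s+1)}\le a_2$, and put $\epsilon=(\log M/M)^{s/(2s+1)}$. Then $n^{-2s}\le a_1^{-2s}\epsilon^2$ and $n/M\le a_2\epsilon^2/\log2$, so \eqref{eq:main} yields
\[
\E\,\|\hphi-\phi\|_\rho\le\frac{C\epsilon}{\sqrt c}\le\frac{C\epsilon}c,\qquad C^2=R^2\big(26\,a_1^{-2s}c_1^2+97\,a_2c_0(c_1+S)^2\big).
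\]
This is \eqref{eq:rate}. For $n=\lceil(M/\log M)^{1/(2s+1)}\rceil$ one can take $a_1=1$ and $a_2=2$.
\end{proof}

\subsection{Deviation Bound}
\begin{proof}[Proof of Proposition \ref{prop:dev}]
We may assume $K\ne\{0\}$, since otherwise $Z=0$. In the notation of the proof of Lemma \ref{lem:doubling}, set
\[
I=\int_Ke^{-2\bar Y/3},\qquad A=\int_{2K}e^q,\qquad A'=\int_Ke^{-q-4\bar Y/3}=\int_Ke^{Y-5\bar Y/3}.
\]
That proof gives $\E A\le\int_{2K}e^{-\bar Y/6}=2^kI$. On $K$ we have $Y_m\le\frac14$, and $e^x\le1+\frac32x$ on $[0,\frac14]$. Hence $\E e^Y\le e^{3\bar Y/2}$ on $K$, and $\E A'\le\int_Ke^{-\bar Y/6}\le2^kI$. By the Cauchy--Schwarz inequality and \eqref{eq:ratio},
\[
I^2\le A'\int_Ke^q\le AA'e^{-Z},\qquad\text{so}\qquad\E e^{Z/2}\le\frac{\E A+\E A'}{2I}\le2^k.
\]
By Markov's inequality, $Z\le2k\log2+2\log(1/\tau)$ with probability at least $1-\tau$. Insert this in \eqref{eq:pathwise} and use $k\log2\le c_0n$.
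\end{proof}

\end{document}
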